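# Running Linear Systems on Compressive Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressive signal processing aims to work on a few linear measurements $\Phi x$ in place of the signal $x$. We ask which linear systems $A$ can be run this way, so that a processor turns $\Phi x$ into an approximation of $\Phi Ax$ without amplifying measurement errors. We prove a dichotomy for finite, adjoint-closed libraries of contractions, when the number of measurements may not depend on the signal length. If the library generates an exact C\*-algebra, it runs with noise gain one on any signal class. The number of measurements is the usual one times a factor depending only on the library and the accuracy. Otherwise, every linear implementation of its multichannel programs has noise gain exponential in their depth. For sample permutations and spatial rotations, we prove such a dichotomy for plain cascades and nonlinear processors. Finite libraries of time-varying FIR filters, mixers and rate changers run with gain one, as do finite libraries of planar motions. Rotations of three-dimensional space do so only if they generate a finite group or preserve an axis. For linear processors we also give two sharp measurement counts. At odd length $N$, running the delay, a chirp, the DFT and their inverses with gain one and accuracy $\epsilon$ takes $(1-O(\epsilon))N$ measurements, even for 1-sparse signals. At a fixed small accuracy, running all filters of order $L$ on signals with $K$ tones takes $\Theta(LK\ln(eN/LK))$ measurements, for $2\le K\le N/L$.**

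***Index Terms*—Amenability, compressive signal processing, exact C\*-algebras, filtering, quantum expanders, stable embeddings, universal measurements.**

## I. Introduction

### A. From Inference to Programs

Digital signal processing owes its flexibility to a closure property. When we delay, filter or mix a sampled signal, we obtain another sampled signal, which can be added to others and processed again.

Davenport, Boufounos, Wakin and Baraniuk [1] proposed *compressive signal processing* (CSP) as a similarly programmable way to handle measurements $y=\Phi x$. They treated detection, classification and estimation, and they cancelled interference from a known low-dimensional subspace. Their framework does not yet have the closure property. Its filter returns measurements taken with a different matrix, and it offers no counterpart to a delay or a low-pass filter.

We ask for which libraries $\mathcal A$ of operations there are a stable embedding $\Phi$ and processors $B_A$ such that

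$$B_A\Phi x\approx\Phi Ax,\qquad A\in\mathcal A. \tag{1}$$

Because the same $\Phi$ appears on both sides, the outputs can be summed, cascaded, and passed to the inference methods of [1].

### B. Relevance

There are two obvious ways to achieve (1). The first is to recover $x$. This requires a signal model, and it is the step that CSP is meant to avoid.

The second is to measure every output in advance. For $J$ operations, we append the rows $\epsilon J^{-1/2}\Phi A$ to $\Phi$ and read off the required block. This amplifies errors in $y$, such as quantization noise, by about $\sqrt J/\epsilon$. The number of cascades of length $L$ can be exponential in $L$, and then so is this *noise gain*. We determine when the loss can be avoided.

### C. Results and Applications

We call a library *portable* if (1) can be achieved to every accuracy with gain one, using a number of random measurements independent of the signal length.

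1. A library is portable exactly when it has certain finite matrix models. A Gaussian design with linear processors then works for any signal class (Theorems 1 and 2).
2. For multichannel programs compiled linearly, the gain can be one if the library generates an exact C\*-algebra. Otherwise it is exponential in the depth (Theorem 3).
3. For cascades of sample permutations, the same alternative is decided by a graph partition property, even for nonlinear processors (Theorem 4).
4. For many groups of transforms, including spatial rotations, it is decided by amenability (Theorem 5).
5. With linear processors of gain one, three standard operations already rule out almost all compression (Theorem 6). For signals with sparse spectra, linear filtering multiplies the number of measurements by the filter order, up to a change inside the logarithm (Theorem 7).

### D. Related Work

Valsesia and Magli [2] used circulant measurement matrices to filter and interpolate in the measurement domain. Parada-Mayorga [3] studied the isometry constants and coherence of measurement maps that intertwine algebraic signal models. Here the intertwining is approximate, and the converses range over all measurement matrices. Our construction is a Kronecker design [4] preceded by an isometry, and we analyze it with the chaos bound of [5]. A related compression problem for quantum measurements is studied in [6].

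Several tools come from operator algebras. Theorem 3 rests on Kirchberg's characterization of exactness (see [7]) and on an argument of Pisier [8]. The partition property in Theorem 4 is a form of Yu's property A [9], [10], and extracting a positive definite kernel from a finite model follows an idea of Ozawa [11]. Obstructions to exactness from finite-dimensional representations and quantum expanders go back to Wassermann [12] and Pisier [13].

Our contribution is to show that these notions govern (1), including for randomized and nonlinear schemes, and to derive the resulting criteria and measurement counts.

### E. Organization

Section II relates measurement schemes to finite models. Sections III–VI treat programs, routing, transforms and filtering. Section VII concludes.

## II. Finite Models and Stable Embeddings

### A. Definitions

Signals lie in a separable complex Hilbert space $H$. To treat all finite lengths at once, take $H=\bigoplus_N\mathbb C^N$. A *library* $\mathcal A$ is a finite set of operators of norm at most one. We write $\mathcal A^L$ for the products of at most $L$ of them, including the identity. The letter $C$ denotes absolute constants, and $|T|=(T^*T)^{1/2}$.

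We say that $\mathcal A$ *runs on $M$ measurements with accuracy $\epsilon$ and gain $\gamma$* if the following holds. For every finite-dimensional $H_0\subset H$, there are a bounded linear map $\Phi:H\to\mathbb C^M$ and $\gamma$-Lipschitz maps $f_A:\mathbb C^M\to\mathbb C^M$, jointly random, such that for each $x\in H_0$ and $A\in\mathcal A$,

$$\big|\|\Phi x\|-\|x\|\big|\le\epsilon\|x\|,\qquad \|f_A(\Phi x)-\Phi Ax\|\le\epsilon\|x\| \tag{2}$$

with probability at least $1-\epsilon$. The library is *portable* if, for every $\epsilon>0$, it runs on some finite $M$ with gain one.

A *model* of order $m$, accuracy $\epsilon$ and gain $\gamma$ is a family of $m\times m$ matrices $B_A$, with $\|B_A\|\le\gamma$, having the following property. For every finite-dimensional $H_0$, there is an isometry $V:H\to\mathbb C^m\otimes\ell_2$ such that

$$\|VAx-(B_A\otimes I)Vx\|\le\epsilon\|x\|,\qquad x\in H_0. \tag{3}$$

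If $\gamma=1$, products of the $B_A$ form a model of $\mathcal A^L$ with accuracy $L\epsilon$ and gain one. To see this, apply (3) on the span of $\mathcal A^LH_0$ and telescope.

### B. Random Matrix Construction

For a set $\mathcal S\subset H_0$ of unit vectors, let $w(\mathcal S)=\mathbb E\sup_{x\in\mathcal S}|\langle g,x\rangle|$, where $g$ is standard Gaussian. Recall that $w^2\le C\ln(2R)$ for $R$ points, and that $w^2\le CK\ln(eN/K)$ for $K$-sparse vectors in any orthonormal basis.

**Lemma 1:** Let $W:H_0\to\mathbb C^m\otimes\mathbb C^n$ have norm at most one, and let $\delta,\beta\in(0,1)$. Let $\Gamma$ be an $M_0\times n$ matrix with independent complex Gaussian entries of variance $1/M_0$. If $M_0\ge C\delta^{-2}(w(\mathcal S)^2+\ln(2/\beta))$, then with probability at least $1-\beta$,

$$\sup_{x\in\mathcal S}\big|\|(I\otimes\Gamma)Wx\|^2-\|Wx\|^2\big|\le\delta.$$

*Proof:* Write $(I\otimes\Gamma)Wx=T_x\xi$, where $\xi$ lists the normalized entries of $\Gamma$. The matrix $T_x$ is linear in $x$, with $\|T_x\|_F=\|Wx\|$ and $\|T_x\|\le d\|x\|$, where $d=M_0^{-1/2}$.

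By the majorizing measure theorem, the Talagrand $\gamma_2$ functional of $\{T_x\}$ in operator norm is at most $a=Cd\,w(\mathcal S)$. By [5, Theorem 3.1], the supremum exceeds $C(a^2+a+d)+t$ with probability at most

$$2\exp\!\big(-C^{-1}\min\{t^2/(d^2(a+1)^2),\ t/d^2\}\big).$$

Take $t=\delta/2$. ■

**Theorem 1:** Suppose that $\mathcal A$ has a model of order $m$ and accuracy $\epsilon$. For every $H_0$ and $M_0$, there is a Gaussian map $\Phi$ with $mM_0$ rows and the following property. For any set $\mathcal S\subset H_0$ of unit vectors and any $\delta,\beta\in(0,1)$ with

$$M_0\ge C\delta^{-2}\big(w(\mathcal S)^2+\ln(2|\mathcal A|/\beta)\big),$$

with probability at least $1-\beta$ all $x\in\mathcal S$ and $A\in\mathcal A$ satisfy

$$\big|\|\Phi x\|^2-1\big|\le\delta,\quad \big|\|\Phi Ax\|^2-\|Ax\|^2\big|\le\delta,\quad \|(B_A\otimes I)\Phi x-\Phi Ax\|\le2\epsilon.$$

*Proof:* The vectors $Vx$ and $VAx$, for $x\in H_0$, lie in $\mathbb C^m\otimes E$ for some finite-dimensional $E\subset\ell_2$. Let $\Gamma$ be Gaussian on $E$ and zero on $E^\perp$, and set

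$$\Phi=(I\otimes\Gamma)V. \tag{4}$$

Since $B_A$ and $\Gamma$ act on different factors,

$$\Phi A-(B_A\otimes I)\Phi=(I\otimes\Gamma)\big(VA-(B_A\otimes I)V\big).$$

Apply Lemma 1 to $V$, to each $VA$, and to each $\epsilon^{-1}(VA-(B_A\otimes I)V)$. A union bound completes the proof. ■

The law of $\Phi$ does not depend on $\mathcal S$, so the design is universal in the sense of [1]. Including the normalized differences of a signal class in $\mathcal S$ gives a stable embedding of that class.

### C. Every Scheme Yields a Model

A scheme satisfying (2) may use nonlinear processors, and it may behave arbitrarily when it fails. The next lemma removes both features without increasing the gain.

**Lemma 2:** Let $\epsilon$ be smaller than an absolute constant. If $\mathcal A$ runs on $M$ measurements with accuracy $\epsilon$ and gain $\gamma$, then it has a model of finite order, accuracy $C\epsilon^{1/4}$ and gain $\gamma$.

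*Proof:* Fix $H_0$, put $H_1=H_0+\sum_AAH_0$, and use the scheme for $H_1$.

*Step 1: Gaussian test signals.* Fix trace-one covariances $\rho_+,\rho_-$ on $H_1$ and $\rho_A$ on $H_0$, and fix a distribution on $\mathcal A$. Draw $A$ from it, and then draw a circular Gaussian $x$ with covariance $\rho_A$. Put $\bar\rho=\mathbb E\,A\rho_AA^*$.

We test the first inequality of (2) on $Ax$ and on Gaussian vectors with covariances $\rho_+$, $\rho_-$ and $\bar\rho$. We test the second on $(A,x)$. By Fubini's theorem, we can fix $(\Phi,f_A)$ so that the five failure probabilities sum to at most $5\epsilon$.

Every circular Gaussian vector satisfies $\mathbb E\|g\|^4\le2(\mathbb E\|g\|^2)^2$. For each of the three Gaussian test vectors, Cauchy–Schwarz therefore gives

$$\big|\mathbb E\|\Phi g\|^2-\mathbb E\|g\|^2\big|\le3\epsilon+\sqrt{10\epsilon}\,\big(\mathbb E\|\Phi g\|^2+1\big).$$

Consequently,

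$$|\operatorname{tr}\rho(\Phi^*\Phi-I)|\le C\sqrt\epsilon,\qquad \rho\in\{\rho_+,\rho_-,\bar\rho\}. \tag{5}$$

*Step 2: Mean-square error.* Let $\mathcal G$ be the event that both tests involving $x$ succeed and $\|x\|\le\epsilon^{-1/4}$. Its complement has probability at most $7\epsilon$. Hence

$$\mathbb E\|\Phi Ax\|^21_{\mathcal G}\ge\mathbb E\|Ax\|^2-C\sqrt\epsilon.$$

Together with (5) for $\bar\rho$, this gives $\mathbb E\|\Phi Ax\|^21_{\mathcal G^c}\le C\sqrt\epsilon$.

Compose $f_A$ with the projection onto the ball of radius $2\epsilon^{-1/4}$. This does not increase its Lipschitz constant. On $\mathcal G$ it does not increase the error either, since $\Phi Ax$ lies in the ball. Thus

$$\mathbb E\|f_A(\Phi x)-\Phi Ax\|^2\le C\sqrt\epsilon. \tag{6}$$

*Step 3: Linear processors.* Condition on $A$, and restrict $f_A$ to the support of $y=\Phi x$. By Gaussian integration by parts, the $L^2$ projection of $f_A(y)$ onto the real-linear functions of $x$ is $(\mathbb E\,Df_A(y))y$.

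Let $B_A$ be the complex-linear part of $\mathbb E\,Df_A(y)$, extended by zero. Then $\|B_A\|\le\gamma$, and $B_Ay$ is the projection of $f_A(y)$ onto the complex-linear functions of $x$. Since $\Phi Ax$ is such a function, (6) also holds with $B_A$ in place of $f_A$.

*Step 4: Minimax.* Consider the block-diagonal Hermitian operator with blocks $\pm(\Phi^*\Phi-I)$, compressed to $H_1$, and $|\Phi A-B_A\Phi|^2$, compressed to $H_0$. We have shown that, for every density matrix, some $(\Phi,B)$ makes the expectation of this operator at most $C\sqrt\epsilon$.

Density matrices form a compact convex set. The minimax theorem therefore gives a finite mixture of schemes $(\Phi_i,B_{A,i})$, with weights $p_i$, for which every averaged block is at most $C\sqrt\epsilon\,I$.

*Step 5: Finitely many processors.* Fix an $\epsilon$-net of all tuples $(B_A)$ of $M\times M$ matrices of norm at most $\gamma$. It does not depend on $H_0$. Let $\mathbf B_A$ be the direct sum over the net, and let $\iota_i$ embed $\mathbb C^M$ as the summand nearest to $(B_{A,i})$. Define

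$$V_0x=\sum_i\sqrt{p_i}\,(\iota_i\Phi_iP_{H_1}x)\otimes e_i.$$

After scaling by $1-C\sqrt\epsilon$, we have $V_0^*V_0\le I$ on $H$ and $V_0^*V_0\ge(1-C\sqrt\epsilon)I$ on $H_1$. Also, $V_0$ satisfies (3) with accuracy $C\epsilon^{1/4}$.

Append $(I-V_0^*V_0)^{1/2}x$ in one extra coordinate, on which every $\mathbf B_A$ vanishes. The result is an isometry, and the error grows by at most $C\epsilon^{1/4}$. ■

From now on, $\epsilon_0$ is an absolute constant for which Lemma 2 gives accuracy $1/2$.

**Theorem 2:** A library is portable if and only if it has models of gain one and arbitrarily small accuracy $\epsilon>0$. In that case, every $\mathcal A^L$ is portable.

*Proof:* Use Lemma 2 in one direction, and Theorem 1 with a single signal in the other. The last assertion follows from the remark after (3). ■

### D. An Overlap Inequality

**Lemma 3:** Let $\|T_1\|_F=\|T_2\|_F=1$, $\|B\|\le\gamma$ and $\|T_2-BT_1\|_F\le\epsilon<1$. Then

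$$\operatorname{tr}(|T_1||T_2|)\ge(1-\epsilon)^2/\gamma^2.$$

*Proof:* With $\|\cdot\|_1$ the trace norm,

$$1-\epsilon\le|\operatorname{tr}BT_1T_2^*|\le\gamma\big\||T_1||T_2|\big\|_1.$$

Factor the last product as $|T_1|^{1/2}\cdot|T_1|^{1/2}|T_2|^{1/2}\cdot|T_2|^{1/2}$. Hölder's inequality with exponents $4,2,4$ bounds its trace norm by $(\operatorname{tr}|T_1||T_2|)^{1/2}$. ■

## III. Programs With Compressive Measurements

### A. Problem Setup and Applications

Filter banks and array processors combine operations across channels. Let $\mathcal A$ be closed under adjoints, and let $E_L$ be the span of $\mathcal A^L$. A *program of depth $L$* is a square matrix $X$, of any size, with entries in $E_L$. We measure every channel with the same $\Phi$.

A *linear compiler* is a linear map $B$ from $E_L$ to the $M\times M$ matrices, applied to programs entrywise. It has gain $\gamma$ if $\|B(X)\|\le\gamma\|X\|$ for every program.

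We say that depth-$L$ programs *run with accuracy $\epsilon$ and gain $\gamma$* if there is an $M$ with the following property. For every $H_0$, there is a random pair $(\Phi,B)$, with $M$ measurements and gain $\gamma$, such that

$$\big|\|\Phi Xx\|-\|Xx\|\big|\le\epsilon,\qquad\|B(X)\Phi x-\Phi Xx\|\le\epsilon \tag{7}$$

with probability at least $1-\epsilon$, for each program with $\|X\|\le1$ and each unit $x$ whose channels lie in $H_0$.

### B. Theory

Let $\mathfrak A$ be the unital C\*-algebra generated by $\mathcal A$. All C\*-tensor products below are minimal. The algebra is *exact* if, for every C\*-algebra $\mathfrak B$ and closed ideal $\mathfrak I$, the natural map

$$(\mathfrak B\otimes\mathfrak A)/(\mathfrak I\otimes\mathfrak A)\to(\mathfrak B/\mathfrak I)\otimes\mathfrak A \tag{8}$$

is isometric.

We use Kirchberg's theorem [7, Theorem 3.9.1]. If $\mathfrak A$ is exact, there are unital completely positive maps $\phi_k:\mathfrak A\to\mathbb C^{m_k\times m_k}$ and $\psi_k:\mathbb C^{m_k\times m_k}\to\mathcal B(H)$ such that $\|\psi_k\phi_k(A)-A\|\to0$ for every $A\in\mathfrak A$.

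**Theorem 3:** Let $\mathcal A$ be closed under adjoints.

(a) If $\mathfrak A$ is exact, then $\mathcal A$ is portable, and programs of every depth run with every accuracy and gain one.

(b) Otherwise there is $c>0$ such that, for all large $L$, running depth-$L$ programs with accuracy $1/8$ requires gain at least $e^{cL}$, whatever the value of $M$.

*Proof:* (a) By Stinespring's theorem, $\psi_k(T)=V_k^*(T\otimes I)V_k$ for an isometry $V_k$. For a unitary $U\in\mathfrak A$ and a unit vector $x$,

$$\|V_kUx-(\phi_k(U)\otimes I)V_kx\|^2\le2-2\operatorname{Re}\langle Ux,\psi_k\phi_k(U)x\rangle\le2\|U-\psi_k\phi_k(U)\|.$$

Unitaries span $\mathfrak A$. Hence $B_A=\phi_k(A)$ is a model of $\mathcal A^L$ with gain one and accuracy $\eta_k\to0$. Theorem 2 gives portability.

Choose a basis $A_i$ of $E_L$ from $\mathcal A^L$. Every program $X=\sum_iC_i\otimes A_i$ satisfies $\sum_i\|C_i\|\le c_L\|X\|$, where $c_L$ does not depend on the number of channels. So the error in (3), applied to a program of norm at most one, is at most $c_L\eta_k$.

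The compiler $\phi_k\otimes I$ has gain one by complete positivity. Use the design (4), with $k$ and $M_0$ large. Lemma 1 for single vectors then gives (7).

(b) Suppose that depth-$L$ programs run with gain $\gamma$. Given a program of norm one, choose a unit $x$ with $\|Xx\|\ge7/8$. With positive probability, (7) holds for both $X$ and the identity. Some compiler therefore has $\|B(X)\|\ge(5/8)/(9/8)=5/9$.

The compilers of gain $\gamma$ form a compact subset of a finite-dimensional space, on which the least gain is a norm. Let $\mathbf B$ be the direct sum of a finite $1/18$-net. Then every program satisfies

$$\tfrac12\|X\|\le\|\mathbf B(X)\|\le\gamma\|X\|. \tag{9}$$

By taking finite compressions, (9) extends to coefficients in any C\*-algebra.

Since $\mathfrak A$ is not exact, the two norms in (8) differ for some $\mathfrak B$ and $\mathfrak I$. By density, some $X_0\in\mathfrak B\otimes E_d$ has norm $1$ on the left and norm at most $\theta\in(0,1)$ on the right. Put $q=\lfloor L/2d\rfloor$ and $X=(X_0^*X_0)^q$. Its two norms are $1$ and at most $\theta^{2q}$.

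For an approximate unit $e_\lambda$ of $\mathfrak I$,

$$1\le\|(1-e_\lambda)X\|\le2\|(1-e_\lambda)\mathbf B(X)\|.$$

Now $\mathbf B(X)$ is a finite matrix over $\mathfrak B$, so the last norm tends to the norm of its image over $\mathfrak B/\mathfrak I$. By (9), that is at most $\gamma\theta^{2q}$. Thus $\gamma\ge\theta^{-2q}/2$. ■

### C. Discussion

There is no intermediate behavior: if a library admits polynomial gain, it admits gain one. Part (b) uses linear compilers and arbitrarily many channels. The next two sections remove both assumptions for the libraries they cover.

## IV. Routing With Compressive Measurements

### A. Problem Setup and Applications

Many operations move each sample to only a few places. Let $H$ be $\ell_2$ of the vertices of a countable graph with maximum degree $\Delta$. An operator is *local* if its off-diagonal entries are supported on edges.

We call the graph *block decomposable* if, for every $\eta>0$, there is $b$ with the following property. Every finite vertex set has a random partition into blocks of size at most $b$ that cuts each of its edges with probability at most $\eta$.

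### B. Theory

**Theorem 4:**

(a) On a block decomposable graph, every library of local operators is portable.

(b) Let $\mathcal A$ be a library of sample permutations, closed under inverses, and join each index to its images. If this graph is not block decomposable, there is $c>0$ such that running $\mathcal A^L$ with accuracy $\epsilon_0$ requires gain at least $e^{cL}/2$, for all $L$ and $M$.

*Proof:* (a) Fix $\epsilon$ and $H_0$. At a cost of $2\epsilon$ in (3), we may consider only signals supported on a finite set. Partition this set together with its neighbors, and put all other vertices in singleton blocks. Let $p(\Lambda)$ be the probability that $\Lambda$ is a block.

Fix an $\epsilon$-net of the tuples of $b\times b$ contractions indexed by $\mathcal A$, and let $B_A$ be its direct sum. Let $\iota_\Lambda$ embed $\ell_2(\Lambda)$ in the summand nearest to the tuple of principal submatrices on $\Lambda$, padded with zeros. Then

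$$Vx=\sum_\Lambda\sqrt{p(\Lambda)}\,\iota_\Lambda(x|_\Lambda)\otimes e_\Lambda$$

is an isometry. Rounding to the net contributes at most $\epsilon\|x\|$ to (3). The square of the remaining error is

$$\mathbb E\sum_u\Big|\sum_{v:\ uv\text{ cut}}A_{uv}x_v\Big|^2\le\Delta\eta\sum_{u,v}|A_{uv}|^2|x_v|^2\le\Delta\eta\|x\|^2.$$

Take $\eta=\epsilon^2/\Delta$ and apply Theorem 2.

(b) Lemma 2 gives a model of $\mathcal A^L$ with accuracy $1/2$, gain $\gamma$ and some order $m$. Fix an $\eta$ for which block decomposability fails. We choose $b$ in Step 3, using only $m$, $L$, $\Delta$ and a tolerance.

*Step 1: A walk that escapes small sets.* By the minimax theorem, some finite vertex set carries probability weights $\nu$ on its edges such that every partition into blocks of size at most $b$ cuts weight greater than $\eta$. Let $\pi(u)$ be the weighted degree of $u$, so that $\sum_u\pi(u)=2$.

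Repeatedly remove a nonempty set $\Lambda$ of at most $b$ vertices whose edges to the other remaining vertices weigh at most $\eta\pi(\Lambda)/2$. If this removed every vertex, it would cut weight at most $\eta$. So it stops at a nonempty set $\Omega$.

On $\Omega$, define a Markov chain by $P(u,v)=\nu(uv)/(2\pi(u))$ for $u\ne v$. It is lazy and reversible. Every set of at most $b$ vertices has conductance at least $\eta/4$. By Cheeger's inequality for Dirichlet eigenvalues, the restriction of $P$ to any such set has $\ell_2(\pi)$ norm at most

$$\theta=1-\eta^2/32.$$

*Step 2: A kernel from the model.* Take $V$ for $H_0=\ell_2(\Omega)$. Regard $V\delta_u$ as a matrix $T_u$ with $m$ rows, and put

$$\kappa(u,v)=\big(\operatorname{tr}|T_u||T_v|\big)^2.$$

This is the entrywise square of a Gram matrix of unit vectors. It is therefore positive semidefinite, with unit diagonal.

If $u$ and $v$ are within distance $L$, some cascade sends $\delta_u$ to $\delta_v$. Lemma 3 then gives

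$$\kappa(u,v)\ge(2\gamma)^{-4}. \tag{10}$$

Let $\Pi_u$ project onto the range of $|T_u|$, which has dimension at most $m$. By Cauchy–Schwarz, $\kappa(u,v)\le\|T_v\Pi_u\|_F^2$. The $T_v$ are orthonormal, and $T\mapsto T\Pi_u$ is an orthogonal projection of rank at most $m^2$. Hence

$$\sum_v\kappa(u,v)\le m^2. \tag{11}$$

*Step 3: A sparse square root.* Fix $\zeta\in(0,1)$ and a real polynomial $q$ within $\zeta$ of $\sqrt t$ on $[0,m^2]$. By (11), the absolute row sums of $q(\kappa)$ are at most some $r=r(m,\zeta)$.

Delete the entries of $q(\kappa)$ of modulus below $\zeta^2/r$. This changes each row by at most $\zeta$ in $\ell_2$. The resulting symmetric matrix $Y$ has at most $r^2/\zeta^2$ nonzero entries in each column. Its rows are within $2\zeta$ of the unit rows of $\kappa^{1/2}$, so $YY^T$ is entrywise within $8\zeta$ of $\kappa$.

Choose $b\ge(\Delta+1)^Lr^2/\zeta^2$. A walk of length $L$ from the support of a column $Y_z$ then stays in a fixed set of at most $b$ vertices. For the stationary walk $u_0,\dots,u_L$, with inner products taken in the stationary distribution,

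$$(2\gamma)^{-4}-8\zeta\le\mathbb E\,(YY^T)(u_0,u_L)=\sum_z\langle Y_z,P^LY_z\rangle\le\theta^L(1+8\zeta).$$

Since $\zeta$ is arbitrary, $\gamma\ge\theta^{-L/4}/2$. ■

**Corollary 1:** On $\ell_2(\mathbb Z)$, every library of time-varying FIR filters of bounded length, mixers, upsamplers, downsamplers and time reversal is portable.

*Proof:* These operators are local for the graph defined by finitely many invertible rational affine maps $s$. The affine group is solvable, and hence amenable. So it contains a finite set $F$ with $|Fs\triangle F|\le\eta|F|$ for each $s$.

Let $p_u$ be the law of $gu$, with $g$ uniform in $F$. Adjacent vertices have $\|p_u-p_v\|_1\le\eta$. Correlated sampling [14] gives variables $z_u\sim p_u$ with $\Pr(z_u\ne z_v)\le\|p_u-p_v\|_1$. The level sets of $u\mapsto z_u$ have size at most $|F|$, so the graph is block decomposable. ■

### C. Discussion

For sample permutations, randomized block processing succeeds whenever any scheme of the form (2) does. Corollary 1 also covers arbitrary interleavers of bounded delay, which can generate exponentially many distinct cascades.

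## V. Transforms With Compressive Measurements

### A. Problem Setup and Applications

We now take a library of unitaries, closed under inverses, such as rotations of an image or time-frequency transforms. Let $G$ be the group it generates, and let $Z$ be the center of $G$.

For a symmetric distribution $\mu$ on $G$, let $r(\mu)$ be the norm of convolution by $\mu$ on $\ell_2(G/Z)$. If $G$ is not amenable, neither is $G/Z$. Kesten's theorem [15] then gives $r(\mu)<1$ for the uniform distribution on $\mathcal A$.

### B. Theory

**Theorem 5:**

(a) If $G$ is amenable, then $\mathcal A$ is portable.

(b) Suppose that there are invariant subspaces $H_k$, of finite dimension $N_k$, such that $N_k^{-1}\operatorname{tr}(g|_{H_k})\to0$ for all $g\notin Z$. If $\mathcal A^L$ runs with accuracy $\epsilon_0$ and gain $\gamma$, then

$$\gamma\ge\frac1{2r(\mu)}$$

for every symmetric distribution $\mu$ on $\mathcal A^L$. In particular, the gain is exponential in $L$ if $G$ is not amenable.

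*Proof:* (a) Choose a finite $F\subset G$ with $|FA\setminus F|\le\epsilon^2|F|$ for all $A\in\mathcal A$. Put

$$Vx=|F|^{-1/2}\sum_{g\in F}e_g\otimes gx.$$

Let $B_A$ send $e_{gA}$ to $e_g$ when both indices lie in $F$, and send the other basis vectors to zero. This is a model of accuracy $\epsilon$ and gain one.

(b) Take the model of Lemma 2 on $H_k$. Write $Vx=\sum_iV_ix\otimes e_i$, where the $V_i$ are $m\times N_k$ matrices with $\sum_iV_i^*V_i=I$. On the space of such matrices, define

$$\mathcal T(T)=\mathbb E_{g\sim\mu}B_gTg^*,\qquad \omega=N_k^{-1}\sum_i\langle V_i,\cdot\rangle V_i.$$

Then $\omega$ is a density operator. By (3), $N_k^{-1}\sum_i\|\mathcal TV_i-V_i\|_F^2\le1/4$, so $\operatorname{tr}(\omega\mathcal T^*\mathcal T)\ge1/4$.

By Cauchy–Schwarz,

$$\sum_i|\langle T,V_i\rangle|^2\le m\sum_{a\le m}\sum_i\|V_iT^*e_a\|^2=m\|T\|_F^2.$$

Thus $\omega\le(m/N_k)I$. Jensen's inequality now gives, for every positive integer $q$,

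$$4^{-q}\le\frac m{N_k}\operatorname{tr}(\mathcal T^*\mathcal T)^q\le m^2\gamma^{2q}\,\mathbb E\frac{|\operatorname{tr}_{H_k}(g_1^{-1}g_2\cdots g_{2q-1}^{-1}g_{2q})|}{N_k}.$$

As $k\to\infty$, only products lying in $Z$ contribute. Their probability is at most $r(\mu)^{2q}$. Take $2q$th roots and let $q\to\infty$.

For the last assertion, let $\mu$ be the law of a product of $L$ uniform elements of $\mathcal A$. ■

**Corollary 2:** Every library of rigid motions acting on $L^2(\mathbb R^2)$ is portable. An inverse-closed library of rotations acting on $L^2(\mathbb R^3)$ is portable if and only if it generates a finite group or preserves a line through the origin. Otherwise, its cascades require exponential gain.

*Proof:* The planar motion group, finite groups and subgroups of $O(2)$ are amenable.

Every other subgroup of $SO(3)$ is dense, and so is not virtually solvable. By the Tits alternative [16], it is not amenable. Let $H_k$ consist of the spherical harmonics of degree $k$, multiplied by a fixed radial profile. A rotation through an angle $t\ne0$ has trace $\sin((k+\frac12)t)/\sin(t/2)$ on $H_k$, while $N_k=2k+1$. Apply Theorem 5(b) and Theorem 2. ■

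So far, the lower bounds concern a number of measurements independent of the dimension. A spectral gap gives bounds at each finite length, for every fixed matrix.

**Theorem 6:** Let $\mathcal A$ be an inverse-closed library of $N\times N$ unitaries. Suppose that

$$\mathcal M(X)=\tfrac12X+\tfrac12\mathbb E_{U\in\mathcal A}U^*XU$$

has norm at most $\theta<1$ on traceless matrices, in the Frobenius norm. Let $\Phi\ne0$ have $M$ rows, and let $\epsilon<1$. Suppose that every $U\in\mathcal A^L$ has a matrix $B_U$ with

$$\|\Phi U-B_U\Phi\|_F\le\epsilon\|\Phi\|_F. \tag{12}$$

Then, whatever the gain,

$$1-\epsilon^2\le M/N+\theta^L\sqrt M. \tag{13}$$

If also $\|B_U\|\le\gamma$ for all $U$, then

$$(1-\epsilon)^2/\gamma^2\le\theta^L+(1-\theta^L)M/N. \tag{14}$$

*Proof:* Normalize $\|\Phi\|_F=1$, and let $\Pi$ project onto its row space. By (12), $\|\Phi U\Pi\|_F^2\ge1-\epsilon^2$. Average over the cascades that make up $\mathcal M^L$, and split $\Phi^*\Phi$ into its scalar and traceless parts. This gives

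$$1-\epsilon^2\le\langle\Pi,\mathcal M^L(\Phi^*\Phi)\rangle\le M/N+\theta^L\sqrt M.$$

Next, apply Lemma 3 to $\Phi$ and $\Phi U$, and average in the same way. We obtain

$$(1-\epsilon)^2/\gamma^2\le\langle|\Phi|,\mathcal M^L|\Phi|\rangle\le a+\theta^L(1-a),$$

where $a=(\operatorname{tr}|\Phi|)^2/N\le M/N$. ■

Condition (12) involves only 1-sparse signals. It holds whenever every vector $x$ in some orthonormal basis has $\|\Phi x\|\ge1/2$ and processing error at most $\epsilon/2$.

**Corollary 3:** Let $N$ be odd. Let $\mathcal A$ consist of the cyclic delay, multiplication by the chirp $e^{2\pi in^2/N}$, the unitary DFT, and their inverses.

(a) If (12) holds for $L=1$ with gain one, then $M\ge(1-C\epsilon)N$.

(b) If (12) holds for $L\ge C\ln N$ with any gain, then $M\ge(1-\epsilon^2)N-1$.

*Proof:* By (13) and (14), it suffices to bound $\theta$ away from one. We follow Gross and Eisert [17].

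Conjugate time reversal by a modulation of $b$ and a delay of $a$. For odd $N$, the resulting $N^2$ matrices are orthogonal and have trace one. Conjugation by the delay, the chirp and the DFT permutes them by

$$(a,b)\mapsto(a+1,b),\qquad(a,b)\mapsto(a,b+2a),\qquad(a,b)\mapsto(b,-a).$$

The Margulis–Gabber–Galil graph joins $(a,b)$ to $(a\pm2b,b)$, $(a\pm(2b+1),b)$, $(a,b\pm2a)$ and $(a,b\pm(2a+1))$. Its spectral gap is bounded below independently of $N$ [18, Section 8]. Each of these maps is a word of bounded length in our three maps and their inverses. The triangle inequality therefore transfers the gap to $\mathcal M$. ■

### C. Discussion

The exponent in Theorem 5 can be sharp. Take two rotations that generate a free group, and let $\mu$ be uniform on the reduced words of length $L$. Haagerup's inequality [19] gives $r(\mu)\le(L+1)3^{-L/2}$. Measuring every output in advance, as in Section I-B, has gain $O(3^{L/2})$. That method is therefore optimal within a factor $O(L)$.

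By contrast, every single contraction $A$ is portable. For $r<1$, put $D=(I-r^2A^*A)^{1/2}$ and

$$Vx=\big(Dx,\ D(rA)x,\ \dots,\ D(rA)^{m-2}x,\ (rA)^{m-1}x\big).$$

This standard dilation is an isometry. With the backward shift as $B_A$, it gives a model of accuracy $1-r+2r^{m-1}$.

## VI. Filtering With Compressive Measurements

### A. Problem Setup and Applications

In the wideband monitoring application of [1], the signal has few tones, and the user may want to choose a filter after acquisition. A *filter of order $L$* is a cyclic convolution on $\mathbb C^N$ whose response is a trigonometric polynomial of degree at most $L$, bounded by one.

Put $\epsilon_1=1/250$. Let $M^*$ be the least number of rows of a matrix $\Phi$ with two properties:

1. It has the restricted isometry property (RIP) of order $K$, with constant $1/2$, in the DFT basis.
2. Each filter $A$ of order $L$ has a matrix $B_A$, of any gain, such that $\|B_A\Phi x-\Phi Ax\|\le\epsilon_1\|x\|$ for all $x$ with at most $K$ tones.

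We use the standard fact [20] that, for $2\le K\le n$, this RIP on $n$ columns takes $\Theta(K\ln(en/K))$ rows.

### B. Theory

**Theorem 7:** For $L\ge1$ and $2\le K\le N/L$,

$$M^*=\Theta\Big(LK\ln\frac{eN}{LK}\Big).$$

The upper bound is attained with gain one.

*Proof:* *Upper bound.* Split the frequency circle into $m=\lceil4L/\epsilon_1\rceil$ equal arcs. Each contains at most $N/L$ tones. Measure each arc with its own RIP matrix, and let $B_A$ multiply that block by the response at the center of the arc.

By Bernstein's inequality, the response on an arc is within $\pi L/m$ of its central value. The error is therefore $\Phi$ applied to a $K$-sparse vector of norm at most $\pi L\|x\|/m$. Its norm is at most $\epsilon_1\|x\|$.

*Lower bound.* Put $J=\lfloor cL\rfloor$ for a small absolute $c\le10^{-3}$. If $J=0$, the standard RIP bound suffices.

Otherwise, split the circle into $2J$ equal arcs and keep every second one. Choose $n=\lfloor N/2J\rfloor$ tones in each kept arc, and restrict $\Phi$ to these columns, written $[\Phi_1\cdots\Phi_J]$.

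For any signs $\sigma_j$, convolving a piecewise linear interpolant with the Jackson kernel gives a filter within $\epsilon_1$ of $\sigma_j$ on arc $j$, provided $c$ is small. Its processor sends each column $\varphi$ of $\Phi_j$ to within $3\epsilon_1$ of $\sigma_j\varphi$.

Let $\Pi$ project onto the row space of $[\Phi_1\cdots\Phi_J]$. Then

$$\big\|[\sigma_1\Phi_1\cdots\sigma_J\Phi_J](I-\Pi)\big\|_F^2\le9\epsilon_1^2nJ.$$

Averaging over the signs gives

$$\big\|\operatorname{diag}(\Phi_1,\dots,\Phi_J)(I-\Pi)\big\|_F^2\le9\epsilon_1^2nJ.$$

A best rank-$M$ approximation to a block-diagonal matrix can be chosen block diagonal. By Markov's inequality, some $\Phi_j$ is thus within squared Frobenius distance $27\epsilon_1^2n$ of a matrix of rank $r\le3M/J$. At least half of its columns have squared distance at most $54\epsilon_1^2$ from the range $W$ of that matrix.

Put $s=\lfloor K/2\rfloor$. Form $s$ disjoint groups of these columns, each of size $q=\lfloor n/2s\rfloor\ge400N/(LK)$. Choosing one column and one coefficient $\pm s^{-1/2}$ in each group gives $(2q)^s$ unit signals. Averaging over the signs shows that at least half of them have $\operatorname{dist}(\Phi x,W)\le11\epsilon_1$.

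Regard these signals as words of length $s$ over an alphabet of size $2q$. Since $2q\ge800$, a Hamming ball of radius $s/8$ contains at most $(2q)^{s/4}$ words. A greedy selection from the good half therefore gives at least $(2q)^{s/2}$ signals at mutual Euclidean distance at least $1/2$.

By the RIP, the projections of their measurements onto $W$ have norm at most $\sqrt{3/2}$. They are separated by at least $8^{-1/2}-22\epsilon_1\ge1/4$. Comparing volumes gives $(2q)^{s/2}\le11^{2r}$. Since $M\ge Jr/3$, the lower bound follows. ■

### C. Discussion

Cancelling a known subspace in [1] adds its dimension to the required RIP order. Programmable linear filtering has a multiplicative cost. Up to a constant, no linear scheme does better than splitting the band into $O(L)$ channels before compressing.

## VII. Conclusion

We have characterized the libraries whose programs can be compiled linearly onto compressive measurements without amplifying noise. For all other adjoint-closed libraries, the amplification is exponential in the depth. Multirate processing and planar motions run with gain one, while generic spatial rotations and the combination of delay, chirp and DFT do not.

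Three limitations remain. The model order supplied by Theorems 3–5 can be very large, and among portable libraries we have determined the true overhead only for filters. The lower bounds in those three theorems exclude a dimension-free number of measurements but give no rate of growth with the dimension. Finally, we do not know whether portability alone implies exactness for every adjoint-closed library.
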